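# Short Proofs of Three Theorems on Alternating Path Relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prover working with many axioms can concentrate on those joined to the conjecture by short alternating paths. Plaisted showed that set of support resolution does this implicitly: each literal of a clause derived at step $i$ comes from an alternating path of length at most $i$ that starts in the support set. We reduce the proof to one inclusion between sets of literals. His companion bound for input clauses is false for arbitrary listings of a proof, and we prove it under a listing convention that every set of support proof can be made to satisfy. We also give short proofs that minimal unsatisfiable clause sets are connected by alternating paths, and of his bound for relevance-guided DPLL on unsatisfiable propositional clause sets.

## 1 Introduction

A proof from a large knowledge base usually needs few of its axioms. Alternating path relevance ranks the axioms by their distance from a set of support, and Plaisted [Pla19] justifies this ranking by three results.

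- Set of support resolution stays close to the support set (his Theorem 8).
- On an unsatisfiable propositional clause set, DPLL that splits on nearest literals makes at most $2^k$ calls, where $k$ counts the literals of the support neighborhood (his Theorem 9).
- Any two clauses of a minimal unsatisfiable set of $n\ge 2$ clauses are at distance at most $2n-2$ (his Theorems 1–3, taken from [PY03]).

That paper does not designate a main theorem. We take it to be the first of these, which is presented there as new and unexpected, and prove it in Section 4. The original argument maintains a family of paths covering each clause, and a separate theorem updates the family by cutting a path back and extending it. We look only at the last clause of a path, so the covers, the cutting and the auxiliary theorem all disappear. One sentence of the original statement needs a correction, which is given in Section 4.1.

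The other two results are proved in Sections 3 and 5. No result of [Pla19] or [PY03] is assumed, and Section 4 does not depend on Section 3.

### 1.1 Related Work

Wos, Robinson and Carson [WRC65] introduced the set of support strategy, and Plaisted [Pla80] used support sets to define relevance. Alternating path relevance is due to Plaisted and Yahya [PY03]. We know that paper through the account in [Pla19] and have not seen its proof of connectedness. The observation that a shortest path visits no clause three times is theirs.

The only earlier proofs we know of the set of support and DPLL theorems are those in [Pla19]. We keep one idea from each: appending an input clause to a path, and the preservation of unsatisfiability under splitting.

Van Gelder [VG11] and Slivovsky and Szeider [SS12] study very similar paths for quantified Boolean formulas, under the name of resolution paths. They too extract paths from derivations by induction [SS12, Lemma 3], though without a support set or a length bound.

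Section 3 uses the autarky principle of Monien and Speckenmeyer [MS85]: a partial assignment that satisfies every clause it touches can overwrite a model of the remaining clauses. Related ideas are the modification of models along resolution paths by Beyersdorff and Blinkhorn [BB16], and the one-directional propagation of relevance in SATCHMORE [LRW95].

## 2 Terminology

Throughout, $S$ is a finite set of first-order clauses, without built-in equality. A clause is a finite set of literals, $\Box$ is the empty clause, and $\neg L$ is the complement of $L$. Literals $L$ and $M$ are *complementary unifiable* if $L\alpha=\neg M\beta$ for some substitutions $\alpha,\beta$.

An *alternating path* in $S$ of *length* $r$ is a sequence
$$D_1,\ (L_1,M_2),\ D_2,\ \dots,\ (L_{r-1},M_r),\ D_r$$
in which every $D_t$ is in $S$, the literals $L_t\in D_t$ and $M_{t+1}\in D_{t+1}$ are complementary unifiable, and $L_t\ne M_t$ for $1<t<r$. Thus the path never leaves a clause by the literal through which it has just entered. It is a path *from* $U$ if $D_1\in U$. Its *exits* are the literals of $D_r\setminus\{M_r\}$, or all literals of $D_1$ if $r=1$.

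The *distance* $d(U,D)$ is the least length of an alternating path from $U$ to $D$, and is $\infty$ if there is none. Put $R_m(U)=\{D\in S: d(U,D)\le m\}$.

A subset $U$ of $S$ is a *support set* if $S\setminus U$ is satisfiable. Equivalently, $U$ meets every unsatisfiable subset of $S$.

For $T\subseteq S$, let $Gr(T)$ be the set of ground instances of clauses of $T$ over the symbols of $S$, with a constant added if necessary. We use the standard fact that $T$ is satisfiable if and only if some truth assignment to the ground atoms satisfies $Gr(T)$.

A resolvent of $C$ and $D$ is formed upon complementary unifiable literals $L\in C$ and $M\in D$. Each of its literals is an instance of a literal of $C\setminus\{L\}$ or of $D\setminus\{M\}$, and we call it *inherited* from $C$ or from $D$ accordingly. This holds whether or not factoring is built into the rule.

## 3 Properties of Alternating Paths

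The idea of this section is to let a truth assignment orient the links between clauses. Alternation is then automatic, and only ordinary reachability remains.

**Theorem 1.** *Let $U$ and $V$ be support sets for an unsatisfiable set $S$. Then $Gr(S)$ contains an alternating path from $Gr(U)$ to $Gr(V)$ with no repeated clause, and $S$ contains an alternating path from $U$ to $V$.*

*Proof.* Let the assignments $I$ and $J$ satisfy $Gr(S\setminus U)$ and $Gr(S\setminus V)$, respectively. For $A,B\in Gr(S)$, draw an arc $A\to B$ if some literal of $A$ is true in $J$ and has its complement in $B$. A directed path enters clauses by false literals and leaves them by true ones, so it is alternating. Let $W$ consist of $Gr(U)$ and all clauses reachable from it.

Suppose $J$ satisfies $W$. Change $I$ by making true every $J$-true literal that occurs in $W$. This satisfies $W$. A clause outside $W$ was satisfied by $I$, and none of its literals has been made false, because no arc leaves $W$. So all of $Gr(S)$ is satisfied, a contradiction.

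Hence some clause of $W$ is false in $J$, and it must lie in $Gr(V)$. A shortest directed path to it from $Gr(U)$ is the required ground path.

Now replace each clause on this path by a clause of $S$ of which it is an instance, choosing the first in $U$, and replace each linking literal by a preimage. Distinct literals have distinct preimages, so the result is alternating. Its last clause has an instance false in $J$ and therefore lies in $V$. ∎

### 3.1 Minimal unsatisfiable sets

**Theorem 2.** *Let $S$ be minimal unsatisfiable with $n\ge2$ clauses, and let $C,D\in S$. Then some ground instances of $C$ and $D$ are joined by an alternating path in $Gr(S)$, and $d(\{C\},D)\le 2n-2$. If $S$ is ground, then $d(\{C\},D)\le n$.*

*Proof.* Both $\{C\}$ and $\{D\}$ are support sets. Theorem 1 gives the ground path, the bound $n$ for ground $S$, and a path in $S$ from $C$ to $D$.

In a shortest such path, $C$ and $D$ occur only at the ends. If another clause occurs at positions $s<t$, then $M_s=L_t$, since otherwise the part in between could be skipped. Three occurrences $s<t<u$ would give $L_t=M_s=L_u=M_t$, which is forbidden. So the length is at most $2+2(n-2)$. ∎

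The bound $n$ is attained by the two ends of the chain $p_1,\ \neg p_1\vee p_2,\ \dots,\ \neg p_{n-2}\vee p_{n-1},\ \neg p_{n-1}$.

### 3.2 Completeness

**Theorem 3.** *Let $U$ be a support set for $S$, and let $n\ge2$. If $S$ has an unsatisfiable subset of at most $n$ clauses, in particular if it has a refutation listing $n$ clauses, then $R_{2n-2}(U)$ is unsatisfiable.*

*Proof.* Take a minimal unsatisfiable $T\subseteq S$ with $|T|\le n$. It contains some $C\in U$. Either $T=\{C\}$ or Theorem 2 applies to $T$, and in both cases $T\subseteq R_{2n-2}(U)$. ∎

## 4 The Set of Support Strategy

**Definition 1.** A *resolution sequence* from $S$ is a list $C_1,\dots,C_n$ in which each entry is either an *input* clause taken from $S$, or is *derived* as a resolvent of two earlier entries, its *parents*. Given $U\subseteq S$, an entry is *supported* if it is an input clause in $U$ or has a supported parent. The sequence follows the *set of support strategy* for $U$ if every derived entry is supported.

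In such a sequence, every unsupported entry belongs to $S$.

**Theorem 4 (main theorem).** *Let $U$ be any subset of $S$, let $C_1,\dots,C_n$ follow the set of support strategy for $U$, and let $C_i$ be supported. Then:*

*(a) every literal of $C_i$ is an instance of an exit of an alternating path from $U$ of length at most $i$;*

*(b) every clause of $S$ that resolves with $C_i$ is at distance at most $i+1$ from $U$.*

*Proof.* Let $X_i$ be the set of all instances of exits of alternating paths from $U$ of length at most $i$. These sets increase with $i$ and are closed under instantiation. They also satisfy the following.

> $(*)$ If $D\in S$, and $M\in D$ is complementary unifiable with a literal of $X_j$, then $d(U,D)\le j+1$ and $D\setminus\{M\}\subseteq X_{j+1}$.

Indeed, that literal is an instance of an exit $L$ of a path of length at most $j$, and we may append $(L,M),D$ to this path.

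Part (a) says that $C_i\subseteq X_i$, which we prove by induction on $i$. If $C_i\in U$, use the path consisting of $C_i$ alone. Otherwise $C_i$ has a supported parent $C_j$ with $j<i$. The literals inherited from any supported parent lie in $X_{i-1}$ by induction. An unsupported parent belongs to $S$ and is resolved with $C_j\subseteq X_j$, so by $(*)$ the literals inherited from it lie in $X_{j+1}\subseteq X_i$.

Part (b) follows from (a) and $(*)$. ∎

The proof uses only that an index is positive and exceeds the indices of the parents. So $i$ may be replaced by one plus the depth of the derivation of $C_i$, where input clauses have depth zero.

### 4.1 Comparison with the original statement

**Derived clauses.** For a path $P$, Plaisted forms a clause $P^*$ by deleting from each clause of $P$ its linking literals and taking the union of what remains. His Theorem 8 first asserts that each literal of a derived $C_i$ is an instance of a literal of $P^*$, for some path $P$ from $U$ of length at most $i$. It is then an instance of a literal in a clause at distance at most $i$. Every exit of $P$ lies both in $P^*$ and in the last clause of $P$, so (a) gives these assertions in full.

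**Input clauses.** His theorem also asserts $d(U,C_i)\le i$ for each input clause $C_i$ of the proof. Taken literally, this is false. For $S=\{p,\neg p\}$ and $U=\{p\}$, the sequence $\neg p,\ p,\ \Box$ follows the strategy, but $d(U,C_1)=2$. Some convention on the order of the list is therefore necessary.

**Corollary 1.** *Let $C_1,\dots,C_n$ follow the set of support strategy for $U$. An input parent of $C_k$ is always at distance at most $k$ from $U$. If each input clause outside $U$ is resolved at some step with an entry listed before it, then $d(U,C_i)\le i$ for every input clause $C_i$.*

*Proof.* Clauses of $U$ have distance 1. An input clause outside $U$ is unsupported, so its partner $C_j$ in any step is supported. By (b), its distance is at most $j+1$. We have $j<k$ in the first assertion and can choose $j<i$ in the second. ∎

The convention excludes no derivation. Among the input clauses outside $U$, discard those never used, and move each of the others to just before the first resolvent that uses it. Its partner in that step is supported, so it has not been moved and now comes earlier.

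**The two proofs.** A literal of $P^*$ can sit anywhere along $P$. The original proof must therefore choose a covering path, locate the literal, pass to a prefix, extend it, and check that the enlarged family covers the resolvent [Pla19, Theorem 7]. An exit is already at the end of its path, so only the extension remains. Also, the extension in [Pla19] is a path in $S$ only if the second parent belongs to $S$. The proof above covers two derived parents as well, and needs no new path in that case.

## 5 DPLL

Let $S$ be propositional, with support set $U$. The *distance of an atom* is the least distance from $U$ of a clause of $S$ containing it with either sign. For a partial assignment $\alpha$, the set $Q|\alpha$ arises from $Q$ by deleting the satisfied clauses and removing the false literals from the others.

The procedure *DPLL-Rel* of [Pla19] starts with $Q=S$ and acts as follows.

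1. If $\Box\in Q$, return unsat.
2. If $Q$ has no atom of finite distance, return sat.
3. Choose an atom of least distance in $Q$, and let $L$ be this atom or its negation.
4. Call the procedure on $Q|L$. If it returns sat, return sat. Otherwise return the result of the call on $Q|\neg L$.

Distances are always those of the original set $S$. The stepping sequences of [Pla19] store the literals of $Q$ grouped by distance, and their leading literals are exactly the choices allowed in line 3.

**Definition 2.** For unsatisfiable $S$, the *support neighborhood* is $N=R_m(U)$, where $m$ is least such that this set is unsatisfiable. Such an $m$ exists by Theorem 3.

**Theorem 5.** *Let $S$ be an unsatisfiable propositional clause set with support set $U$. If $k$ distinct literals occur in the support neighborhood $N$, then DPLL-Rel returns unsat and makes at most $2^k$ calls.*

*Proof.* The argument of each call has the form $Q=S|\alpha$, so it contains the unsatisfiable set $N|\alpha$. Hence $Q$ contains either $\Box$ or an atom of $N$. So line 2 never returns sat. The atoms of $N$ are exactly those of distance at most $m$, so line 3 always picks one of them. No atom is picked twice on a branch. If $N$ has $a$ atoms, there are thus fewer than $2^{a+1}$ calls.

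If $\Box\in S$, there is just one call. Otherwise some atom occurs in $N$ with both signs, or making all literals of $N$ true would satisfy it. Hence $a+1\le k$. ∎

The inclusion $N|\alpha\subseteq S|\alpha$ replaces the induction over truncated stepping sequences in [Pla19]. It matters that $p$ and $\neg p$ count as two literals: the four clauses $\pm p\vee\pm q$ have two atoms and require seven calls.

## 6 Discussion

The set of support theorem comes down to the inclusion $C_i\subseteq X_i$, and the DPLL bound to the inclusion $N|\alpha\subseteq S|\alpha$. Connectedness comes down to reachability in a directed graph, with no appeal to compactness or to the completeness of resolution.

These proofs also give slightly more than the statements in [Pla19]. Theorem 4 holds for any subset $U$ and with one plus the depth in place of the position. For ground clause sets, the bound $2n-2$ improves to the optimal value $n$.
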